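# Can a Stricter Test Pay for Itself? A One-Standard-Error Law for Strategic Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic hypothesis testing, a principal announces a p-value threshold $\alpha$ and a profit-maximizing agent chooses the size of its trial. Hossain, Chen and Chen showed that tightening $\alpha$ never reduces false negatives when the agent knows its product's effect. We ask what tightening can buy when the agent does not know the effect and may respond with a much larger trial.

Suppose the agent considers each benefit at least as likely as a harm of the same size. Then false negatives remain monotone for $\alpha\le\Phi(-1)\approx0.159$. Unless the principal is deterring entry, her optimal critical value is at most $1+\max\{0,z_e\}$, where $z_e$ is the statistic at which approval breaks even. Both constants are sharp, and neither depends on beliefs, revenue or costs.

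For unrestricted beliefs, tightening can reduce both errors at every level. The largest possible fall in the probability of a false negative is $(1+o(1))\,\alpha\log(1/\alpha)$. For two-sided tests, tightening never raises the probability of significance, whatever the belief.

## 1 Introduction

A regulator who lowers its p-value threshold rejects more of the trials it sees. It also changes which trials are run. A sponsor facing a higher bar may enrol more patients, and a larger trial separates good products from bad ones more reliably. The regulator might therefore commit to rejecting results that it finds convincing, in order to obtain better evidence. How far should it go?

Hossain, Chen and Chen [1] give a model in which the agent chooses its sample size and pays for each observation. They show that an effective agent's pass probability is monotone in $\alpha$, and hence so is the false negative loss (their Lemma 4.1 and Theorem 4.2). Their agent knows the true effect before the trial begins.

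For an uncertain agent, a larger trial can also expose a harmful product. Its profit can have several local maxima, and its sample size can jump when the threshold moves slightly. We determine how much the principal can gain from these responses.

1. **A One-Standard-Error Law.** Call a belief *in equipoise* if each benefit is at least as likely as the equal harm. For such beliefs, false negatives are monotone at all critical values $z\ge1$. The prospect of larger trials never justifies a critical value above $1+\max\{0,z_e\}$, however heavily the principal weighs false positives. The constant $1$ is sharp in both statements.
2. **The Exact Size of the Failure in General.** Without equipoise, both conclusions fail. We bound the fall in false negatives uniformly over beliefs and costs, and find its worst case as $\alpha\to0$, including the leading constant.
3. **Two-Sided Tests.** When significance in either direction is rewarded, the pass probability is monotone at every level and for every belief.

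**Additional Related Works:** Tetenov [2], Bates et al. [3] and Shi et al. [4] derive guarantees from the agent's decision to participate, and the latter two allow uncertain agents. Our bounds concern the response of the sample size. Recent sequential models study subsidies [5] and contracts that deter null agents [6].

The idea of committing to a standard tougher than the ex post optimal one, so as to elicit evidence, appears in Li [7]. Henry and Ottaviani [8] and McClellan [9] study commitment in sequential approval problems with two states. We allow arbitrary distributions of effects and seek bounds that are uniform over them.

Braganza [10] computes profit-maximizing sample sizes for two-point beliefs. Campbell and Gustafson [11] study stricter thresholds numerically, with researchers who also choose their hypotheses. In one of their scenarios, tightening a two-sided test raises the publication rate. Theorem 4.4 shows that profit-maximizing sample sizes alone cannot cause this. Our analysis starts by adding two optimality inequalities, a standard step in monotone comparative statics [12].

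## 2 Model

**Preliminaries:** A product has standardized effect $\theta\in\mathbb R$ and is effective if $\theta\ge0$. The agent's private *type* consists of a belief $\pi$, a revenue $R>0$ from approval, a fixed cost $c_0\ge0$, and a cost $c>0$ per sample. Given the type, $\theta\sim\pi$. Types follow a public distribution with finite support. Finiteness is needed only in Theorem 4.2(a).

The agent either abstains or chooses a sample size $n$. We treat $n$ as a real number and put $t=\sqrt n\in[t_{\min},t_{\max}]\subset(0,\infty)$. Rescaling each type's payoff, we take $R=1$.

**Hypothesis Testing:** The trial produces $Z\sim N(\theta t,1)$. The product is approved if $Z\ge z$, where $z=\Phi^{-1}(1-\alpha)$. This is the normal approximation of [1] with a common variance under all effects. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and
$$y=\theta t,\qquad u=y-z .$$

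**Definition 2.1 (Utility and Errors).** For a participating type,
$$\mathrm{Pass}(t,z)=\mathbb E\,\Phi(u),\qquad U(t,z)=\mathrm{Pass}(t,z)-c_0-ct^2,$$
$$\mathrm{TP}=\mathbb E[\Phi(u);\theta\ge0],\qquad \mathrm{FP}=\mathbb E[\Phi(u);\theta<0].$$
All four are zero under abstention. The probability of a false negative is $\mathrm{FN}=\pi(\theta\ge0)-\mathrm{TP}$.

**Game Theoretic Model:** The principal commits to $z$, and each type then maximizes $U$. Expressions such as $\mathrm{FN}(\alpha)$ are evaluated at a best response. Our bounds hold however ties are broken.

**Definition 2.2 (Principal's Payoff).** Approval is worth $v(\theta)$ to the principal. The function $v$ is integrable, non-positive for $\theta<0$ and non-negative for $\theta\ge0$, and $v(\theta)/\theta$ is non-increasing on $(0,\infty)$. Her payoff from a participating type is
$$W(t,z)=\mathbb E[v(\theta)\Phi(u)],$$
and her payoff from an abstaining type is zero. A Stackelberg equilibrium $z^*$ maximizes her average payoff.

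The weighted loss of [1] corresponds to a $v$ that is constant on each half-line. The choice $v(\theta)=\theta$ measures the expected benefit to patients. The size and shape of the penalty for harm are unrestricted.

**Definition 2.3 (Equipoise).** A belief is *in equipoise* if $\pi(-E)\le\pi(E)$ for every Borel set $E\subset(0,\infty)$.

The name is borrowed from clinical ethics [13], although our condition also allows optimism. It covers every belief on $[0,\infty)$, every symmetric belief, every normal belief with non-negative mean, and all mixtures of these.

## 3 Best Responses of an Uncertain Agent

True positives can rise after a tightening only if the sample size rises too. We therefore isolate that case.

**Definition 3.1 (Escalation).** An *escalation* is a pair of points $(t_0,z_0),(t_1,z_1)$ with $z_0<z_1$ and $t_0\le t_1$, such that each $t_i$ maximizes $U(\cdot,z_i)$ on $[t_0,t_1]$.

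Let $s=\log t$, and let the subscripts $s$ and $z$ denote partial derivatives. Define
$$M=\mathbb E[y\phi(u)],\qquad A=\mathbb E[yu\,\phi(u)],\qquad D=\mathbb E[y(1+yu)\phi(u)].$$
The integrands are bounded, locally uniformly in $z$, so no moment assumptions are needed. Differentiation gives
$$U_s=M-2ct^2,\qquad M_z=A,\qquad D=(2\,\mathrm{Pass}-M)_s=-t^2(M/t^2)_s. \tag{1}$$

Small escalations have only two kinds of limit. Full proofs for this section are in Appendix B.

**Lemma 3.1.** Consider escalations $(t_k,z_k),(t_k',z_k')$ in a compact set, with $t_k<t_k'$ and $z_k'-z_k\to0$. Along a subsequence they converge to $(t,z),(t',z)$, and one of the following holds.

- *Jump:* $t<t'$, and at this $z$,
$$\int_{\log t}^{\log t'}D\,ds\ \le\ 0\ \le\ \int_{\log t}^{\log t'}A\,ds. \tag{J}$$
- *Drift:* $t=t'$, the normalized increments $(\Delta s,\Delta z)/(\Delta s+\Delta z)$ converge to some $(a,b)$, and at $(t,z)$,
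$$A\ge0,\qquad Da\le Ab. \tag{Dr}$$

**Lemma 3.2.** Let $(t_0,z_0),(t_1,z_1)$ be an escalation, and let $L$ be continuously differentiable on the rectangle they span. Suppose that on this rectangle:

1. $L_z\le0$;
2. $L(t',z)\le L(t,z)$ whenever $t<t'$ satisfy (J);
3. $aL_s+bL_z\le0$ whenever $a,b\ge0$ satisfy (Dr).

Then $L(t_1,z_1)\le L(t_0,z_0)$.

Lemma 3.2 requires neither concavity nor a unique best response. To apply it to the principal's payoff, define
$$S(t,z)=\mathbb E[v(\theta)e^{-y}\phi(u)]=e^{1/2-z}\,\mathbb E\big[v(\theta)\,\phi(y-(z-1))\big]. \tag{2}$$
This has the sign of the posterior value of a result that falls one standard error short of approval.

**Lemma 3.3.** Let $\pi\ne\delta_0$ be in equipoise and let $z\ge1$. Then $D>zA$, so (J) is impossible. Also $W_z\le-S$. If $a,b\ge0$ satisfy (Dr), then $b\ge a$ and
$$aW_s+bW_z\le-bS .$$

*Proof Sketch.* Pair each harm with the equal benefit. An elementary inequality then gives, for every $\rho\ge1$,
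$$D-\rho A>(\rho-z)\,\mathbb E\big[y\,(y-\rho(1-e^{-y}))\,\phi(u);\ \theta>0\big].$$
The choice $\rho=z$ rules out jumps. The choice of $\rho$ that makes the expectation vanish limits how fast the sample size can grow, and this yields the bound on $W$. $\square$

## 4 Principal Equilibrium and the Gains from Tightening

Write $\alpha^\dagger=\Phi(-1)\approx0.159$. Full proofs for this section are in Appendix C.

### 4.1 False Negatives under Equipoise

**Theorem 4.1.** If $\pi$ is in equipoise, then on $(0,\alpha^\dagger]$ the function $\mathrm{FN}(\alpha)$ is non-increasing and $\mathrm{Pass}(\alpha)$ is non-decreasing.

*Proof Sketch.* For $v=\mathbf 1\{\theta\ge0\}$ we have $W=\mathrm{TP}$ and $S\ge0$. Lemma 3.3 then verifies the conditions of Lemma 3.2. $\square$

### 4.2 Bounding the Optimal Threshold

**Definition 4.1 (Break-Even Statistic).** Given the responses of all types, let
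$$z_e=\inf\{x:\ \mathbb E[v(\theta)\mid Z=x,\ \text{participation}]>0\}\in[-\infty,\infty].$$

The conditional expectation has the sign of $\mathbb E[v(\theta)e^{xy-y^2/2};\text{participation}]$. This is non-decreasing in $x$ because $v(\theta)y\ge0$. Thus $z_e$ is the cutoff the principal would use if the trials were already fixed.

**Theorem 4.2 (One-Standard-Error Law).**

(a) Suppose that at the critical value $z$ some type participates, every participating type is in equipoise, and every abstaining type strictly prefers to abstain. If $z>1+\max\{0,z_e\}$, then every sufficiently small decrease in $z$ strictly benefits the principal. Hence every equilibrium of this kind satisfies
$$z^*\le1+\max\{0,z_e\}.$$

(b) Suppose every type is in equipoise and satisfies $|v(-\theta)|\,\pi(-d\theta)\le v(\theta)\,\pi(d\theta)$ on $(0,\infty)$. Then the principal's payoff is non-decreasing in $\alpha$ on $(0,\alpha^\dagger]$.

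*Proof Sketch.* By Lemma 3.3, loosening the test raises $W$ at rate at least $S$, even after the sample size adjusts. By (2), the average of $S$ is positive when $z-1>z_e$. Under the hypothesis of (b), $S\ge0$ for all $z\ge1$. $\square$

The condition on abstaining types excludes thresholds set exactly to keep a type out. Such deterrence is a separate reason for strictness, studied in [1–4]. Part (b) applies whenever $v$ is odd, and shows that no threshold is then better for being stricter than $\alpha^\dagger$. Unlike the critical threshold of [1], $\alpha^\dagger$ does not depend on revenue or costs.

### 4.3 Arbitrary Beliefs

Let $\mathrm{Gain}(\alpha)$ be the supremum of $\mathrm{FN}(\alpha)-\mathrm{FN}(\alpha')$ over all $\alpha'<\alpha$, types, sample-size ranges and best responses.

**Theorem 4.3.**

(a) For every belief and all $\alpha'<\alpha\le\alpha^\dagger$, with $z=\Phi^{-1}(1-\alpha)$,
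$$\mathrm{FN}(\alpha)-\mathrm{FN}(\alpha')\le\pi(\theta<0)\,\big(2\alpha+z\phi(z)\big).$$

(b) As $\alpha\to0$, $\ \mathrm{Gain}(\alpha)=(1+o(1))\,\alpha\log(1/\alpha)$.

(c) For every $\alpha\in(0,1)$ and $\varepsilon>0$, there are an instance and an $\alpha'<\alpha$ for which tightening reduces both conditional error rates. The false negative rate falls from at least $1-\alpha-\varepsilon$ to at most $\varepsilon$. The false positive rate falls from at least $\alpha-\varepsilon$ to at most $\varepsilon$.

*Proof Sketch.* For (a), we add to $\mathrm{TP}$ a small correction carried by the harmful effects, so that Lemma 3.2 applies. For the upper bound in (b), we let each of the two optimal designs imitate the other after rescaling, which halves the constant in (a). The lower bounds come from a long-shot agent who switches from a token trial to a well-powered one. $\square$

### 4.4 Two-Sided Tests

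**Theorem 4.4.** Suppose the agent is rewarded when $|Z|\ge\Phi^{-1}(1-\alpha/2)$. For every belief, its probability of reward under a best response is non-decreasing in $\alpha\in(0,1)$.

The table summarizes the effects of tightening.

| Test | Belief | Levels | Effect of tightening |
|---|---|---|---|
| One-sided | Equipoise | $\alpha\le\alpha^\dagger$ | FN cannot fall |
| One-sided | Equipoise | $\alpha^\dagger<\alpha<1/2$ | FN can fall |
| One-sided | Arbitrary | $\alpha\to0$ | FN can fall, by up to $(1+o(1))\alpha\log(1/\alpha)$ |
| Two-sided | Arbitrary | All | Pass probability cannot rise |

## 5 Examples

### 5.1 The Constant One Is Sharp

**Proposition 5.1.** For each $z_0\in(0,1)$ there is a single type with a symmetric belief such that:

1. some $z_1\in(z_0,1)$ gives strictly fewer false negatives than $z_0$;
2. for $v(\theta)=\theta$, we have $z_e=0$, yet every $z\le z_0$ is strictly worse for the principal than $z=1$.

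*Proof.* Let $\theta=\pm1$ with equal probability. Take $c_0=0$, $2c=z_0\phi(z_0)$, a small $t_{\min}=\eta$, and a large $t_{\max}$. The agent participates for all $z\le1$, and
$$M/t^2=\phi(z)\,e^{-t^2/2}\sinh(zt)/t .$$
This is non-positive for $z\le0$. For $0<z\le1$, the bounds $1\le\sinh(x)/x\le e^{x^2/6}$ give
$$z\phi(z)e^{-t^2/2}\le M/t^2<z\phi(z).$$
The function $z\phi(z)$ increases on $[0,1]$. By (1), the agent therefore chooses $t=\eta$ for $z\le z_0$. For $z\in(z_0,1]$ it chooses
$$t\ge\bar t(z):=\sqrt{2\log\frac{z\phi(z)}{z_0\phi(z_0)}} .$$

As $z\downarrow z_0$, $\bar t(z)$ has order $\sqrt{z-z_0}$. Fix $z_1\in(z_0,1)$ with $\bar t(z_1)>z_1-z_0$. For small $\eta$ we have $\Phi(\bar t(z_1)-z_1)>\Phi(\eta-z_0)$, which is the first claim.

For the second, symmetry gives $z_e=0$. The payoff $W=\frac12[\Phi(t-z)-\Phi(-t-z)]$ is at most $\eta\phi(0)$ for $z\le z_0$. At $z=1$ it has a positive lower bound independent of $\eta$. $\square$

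### 5.2 A Long-Shot Product

The following rounded figures illustrate Theorem 4.3(c). A product has effect $1$ with probability $0.05$ and effect $-\Lambda$ otherwise. Take $c_0=0$, $c=0.002$ and $t_{\min}=\Lambda^{-2}$, and let $\Lambda\to\infty$. A token trial earns $\alpha$. A substantial trial exposes any harm and earns $0.05\,\Phi(t-z)-0.002\,t^2$.

At $\alpha=0.025$, the best substantial trial earns about $0.0245$, so the agent runs the token trial. At $\alpha=0.005$, the best substantial trial earns about $0.017$, so the agent switches. Tightening raises the approval rate of effective products from $2.5\%$ to about $81\%$.

## Appendix A: Notation Table

| Symbol | Meaning |
|---|---|
| $\theta,\ \pi$ | effect and belief |
| $t,\ s$ | $\sqrt n$ and $\log t$ |
| $z,\ z_e$ | critical value and break-even statistic |
| $y,\ u$ | $\theta t$ and $\theta t-z$ |
| $U,\ W$ | payoffs of the agent and the principal |
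| $M,\ A,\ D,\ S$ | the expectations in (1) and (2) |
| $\mathbb E_+,\ \mathbb E_-$ | $\mathbb E[\,\cdot\,;\theta\ge0]$ and $\mathbb E[\,\cdot\,;\theta<0]$ |

## Appendix B: Omitted Proofs in Section 3

**Proof of Lemma 3.1.** By compactness, pass to a subsequence along which the points and the normalized increments converge. Optimality at the two ends of $[t_k,t_k']$ gives
$$M(t_k,z_k)/t_k^2\ \le\ 2c\ \le\ M(t_k',z_k')/t_k'^2. \tag{3}$$
It also gives
$$U(t_k',z_k)-U(t_k,z_k)\ \le\ 0\ \le\ U(t_k',z_k')-U(t_k,z_k'). \tag{4}$$
Since $U_{sz}=A$, (4) implies that the average of $A$ over the corresponding rectangle in $(s,z)$ is non-negative.

Suppose $t<t'$. In the limit, $\int A\,ds\ge0$, and (4) gives $U(t,z)=U(t',z)$. By (1) and (3),
$$\int D\,ds=\big[2\,\mathrm{Pass}-M\big]_t^{t'}\le2\big[\mathrm{Pass}-ct^2\big]_t^{t'}=0 .$$

Suppose $t=t'$. The rectangles shrink to a point, so $A\ge0$ there. By (3), the increment of $M/t^2$ is non-negative. Dividing it by $\Delta s+\Delta z$ and using (1) gives $-Da+Ab\ge0$. $\square$

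**Proof of Lemma 3.2.** Fix $\varepsilon>0$. We claim that every escalation in the rectangle with sufficiently small $\Delta z$ satisfies
$$\Delta L\le\varepsilon(\Delta s+\Delta z).$$
Otherwise there are violating escalations with $\Delta z\to0$. By condition 1 they have $\Delta s>0$, so Lemma 3.1 applies. A jump limit contradicts condition 2, and a drift limit contradicts condition 3.

Take a sufficiently fine partition $z_0=x_0<\dots<x_N=z_1$. Set $r_0=t_0$ and $r_N=t_1$. For $0<j<N$, let $r_j$ maximize $U(\cdot,x_j)$ on $[r_{j-1},t_1]$. Consecutive points $(r_j,x_j)$ form escalations. Summing the claim over them gives
$$L(t_1,z_1)-L(t_0,z_0)\le\varepsilon\big(\log(t_1/t_0)+z_1-z_0\big).$$
Let $\varepsilon\to0$. $\square$

**Lemma B.1.** For $y>0$ and $z,\rho\ge1$,
$$Q:=1+(y-\rho)^2-\rho(\rho-z)e^{-y}-e^{-2zy}\big[1+(y+z)(y+\rho)\big]>0 .$$

*Proof.* We have
$$Q_z=\rho e^{-y}+e^{-2zy}\big\{2y[1+(y+z)(y+\rho)]-y-\rho\big\}\ge\rho(e^{-y}-e^{-2zy})\ge0,$$
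so we may take $z=1$. With $q=e^{-y}$,
$$Q=\big[(1-q)\rho^2-2y\rho\big]+\rho\big[q-q^2(1+y)\big]+1+y^2-q^2(1+y+y^2).$$
The first bracket is at least $-y^2/(1-q)$. The second is non-negative, so its coefficient $\rho$ can be lowered to $1$. Using $q(2+2y+y^2)\le2$,
$$Q\ge1+q-q^2(2+2y+y^2)-\frac{y^2q}{1-q}\ge\frac{(1-q)^2-y^2q}{1-q}.$$
The last expression is positive because $2\sinh(y/2)>y$. $\square$

**Proof of Lemma 3.3.** For $\rho\ge1$ put $g_\rho(y)=y-\rho(1-e^{-y})$. By definition,
$$D-\rho A=\mathbb E\big[y\,(1+(y-z)(y-\rho))\,\phi(y-z)\big].$$
At a negative point $-y$, the integrand equals $-y[1+(y+z)(y+\rho)]e^{-2zy}\phi(y-z)$, which is negative. Equipoise therefore gives
$$D-\rho A\ \ge\ \mathbb E_+\big[y\,(Q+(\rho-z)g_\rho(y))\,\phi(u)\big]\ >\ (\rho-z)\,\mathbb E_+[y\,g_\rho(y)\phi(u)]. \tag{5}$$
The strict inequality uses Lemma B.1 and $\pi(\theta>0)>0$. Taking $\rho=z$ gives $D>zA$, which is incompatible with (J).

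Since $v(\theta)(1-e^{-y})\ge0$, we have $-W_z=\mathbb E[v\phi(u)]\ge S$.

Now fix
$$\rho=\frac{\mathbb E_+[y^2\phi(u)]}{\mathbb E_+[y(1-e^{-y})\phi(u)]}>1 .$$
Then $\mathbb E_+[yg_\rho(y)\phi(u)]=0$, so $D>\rho A$ by (5). If (Dr) holds with $a>0$, then $Ab\ge Da>\rho Aa$. This forces $A>0$ and $b>\rho a$. Hence (Dr) always implies $b\ge\rho a\ge a$, and
$$aW_s+bW_z+bS=\mathbb E\big[v\,(ay-b(1-e^{-y}))\,\phi(u)\big]\le a\,\mathbb E[v\,g_\rho(y)\phi(u)].$$

The function $g_\rho$ is convex, with $g_\rho(0)=0$ and $g_\rho'(0)<0$. It is positive for $y<0$, so $vg_\rho\le0$ there. On $(0,\infty)$ it changes sign once, from negative to positive, at some $y^*$.

Let $k=v(y^*/t)/y^*$. As $v(\theta)/\theta$ is non-increasing, $v(\theta)g_\rho(y)\le k\,y\,g_\rho(y)$ for all $y\ge0$. Thus
$$\mathbb E[v\,g_\rho(y)\phi(u)]\le k\,\mathbb E_+[y\,g_\rho(y)\phi(u)]=0.\qquad\square$$

## Appendix C: Omitted Proofs in Section 4

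Two observations are used throughout. Since $U$ is strictly decreasing in $z$, a type that participates at $z$ strictly prefers to participate at every smaller critical value. A participating type with $\pi=\delta_0$ always chooses $t_{\min}$, so it never arises in a case where the sample size changes.

**Proof of Theorems 4.2(b) and 4.1.** Fix a type satisfying the hypotheses of Theorem 4.2(b). Pairing $-\theta$ with $\theta$ shows that $W\ge0$. For $z\ge1$ it also shows that
$$S\ge\mathbb E_+\big[v(\theta)\,(e^{-y}-e^{y-2zy})\,\phi(u)\big]\ge0 .$$
Moreover, $W_s=\mathbb E[vy\phi(u)]\ge0$ and $W_z\le-S\le0$.

Let $1\le z_0<z_1$. If the type abstains at $z_1$, or its responses satisfy $t_1\le t_0$, these signs show that the principal's payoff does not increase. Otherwise the responses form an escalation. Lemma 3.3 verifies the conditions of Lemma 3.2 for $L=W$. Averaging over types proves Theorem 4.2(b).

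The choice $v=\mathbf 1\{\theta\ge0\}$ gives the claim about FN in Theorem 4.1. For Pass, abstention at $z_1$ is trivial. Equipoise gives $\mathrm{Pass}_s=M\ge0$, which settles the case $t_1\le t_0$. If $t_1>t_0$, then FP does not increase, and we have just shown that TP does not increase. $\square$

**Proof of Theorem 4.2(a).** Fix a participating type with response $t$ at $z>1$. Let $z_k\uparrow z$, with best responses $t_k$. We claim that
$$\liminf_k\frac{W(t_k,z_k)-W(t,z)}{z-z_k}\ge S(t,z). \tag{6}$$
It suffices to find, within any subsequence, a further subsequence on which (6) holds.

If $t_k\ge t$ infinitely often, use $W_s\ge0$ and $-W_z\ge S$. Otherwise $(t_k,z_k),(t,z)$ are eventually escalations with $t_k<t$. By Lemmas 3.1 and 3.3, a subsequence has a drift limit with $b\ge a$, and so $b>0$. Along it, the quotient tends to $-(aW_s+bW_z)/b\ge S$. This proves (6).

Each abstaining type has strictly negative maximal utility from participating at $z$. By continuity, it still abstains near $z$. Now average (6) over the finitely many participating types. By (2) and $z-1>z_e$, the average of $S$ is strictly positive. $\square$

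**Proof of Theorem 4.3(a).** TP can increase only along an escalation. We prove the following stronger bound for every escalation with $z_0\ge1$:
$$\mathrm{TP}(t_1,z_1)-\mathrm{TP}(t_0,z_0)\le\pi(\theta<0)\Big[2\Phi(-z_0)+z_0\phi(z_0)\min\{1,\log(t_1/t_0)\}\Big]. \tag{7}$$

On the rectangle spanned by the escalation, put $\bar u=\theta t_1-z$ and
$$\ell=2\Phi(u)-u\phi(u)-z\phi(\bar u),\qquad L=\mathrm{TP}+\mathbb E_-[\ell].$$
For $\theta<0$ we have $\bar u\le u\le-1$, so $|\bar u|\phi(\bar u)\le|u|\phi(u)$. We also have $u^2\ge yu\ge0$. Therefore
$$\ell_s=y(1+u^2)\phi(u)\le y(1+yu)\phi(u), \tag{8}$$
$$-\ell_z=(1+u^2)\phi(u)+\phi(\bar u)-z|\bar u|\phi(\bar u)\ge(1+yu)\phi(u). \tag{9}$$

We check the conditions of Lemma 3.2. Condition 1 follows from (9). Condition 2 follows by integrating
$$L_s\le\mathbb E[y(1+u^2)\phi(u)]=D-zA .$$
For condition 3, we may assume $a>0$. Put $\rho=b/a$, so that $A\ge0$ and $D\le\rho A$. If $\rho\le z$, then $L_s\le D-zA\le0$ and we are done.

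If $\rho>z$, let $\kappa=1+\rho(\rho-z)\ge1$. For $y\ge0$,
$$y(1+u(y-\rho))-\kappa(y-\rho)=\rho+(y-\rho)^2(y+\rho-z)\ge0 .$$
For $y<0$,
$$\kappa(y-\rho)(1+yu)\le(y-\rho)(1+yu)\le y(1+u(y-\rho)).$$
Together with (8) and (9), these give $\kappa(L_s+\rho L_z)\le D-\rho A\le0$. Hence $L(t_1,z_1)\le L(t_0,z_0)$.

It remains to bound $\ell$ for $\theta<0$. Write
$$\ell=[2\Phi(u)-y\phi(u)]+z[\phi(u)-\phi(\bar u)].$$
Both brackets are non-negative. The first has derivative $(1+yu)\phi(u)>0$ in $y$, so it is at most $2\Phi(-z)$. The second is at most $\phi(z)$.

The second bracket is also at most $\phi(z)\log(t_1/t)$. Indeed, with $x=z|y|+y^2/2$,
$$-\partial_s\phi(u)=yu\,\phi(u)\le2xe^{-x}\phi(z)\le\phi(z).$$
Using these upper bounds at $(t_0,z_0)$, and $\ell\ge0$ at $(t_1,z_1)$, proves (7). $\square$

**Proof of the upper bound in Theorem 4.3(b).** Consider an escalation from $z_0=z$, and let $G$ be its increase in TP. Put $B=z\phi(z)$. As $z\to\infty$, we have $\alpha=o(B)$ and $B\sim2\alpha\log(1/\alpha)$. We must show that $G\le(\frac12+o(1))B$. All estimates below are uniform over instances. Write $y_i=\theta t_i$ and $u_i=y_i-z_i$.

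*Step 1: Reductions.* If $z_1>z+1$, split the escalation at a maximizer of $U(\cdot,z+1)$ on $[t_0,t_1]$. Both parts are escalations, and the second contributes $o(B)$ by (7). So assume $z_1\le z+1$.

If $\log(t_1/t_0)\le\frac12$, then (7) already gives the result. So assume also $t_1^2\ge e\,t_0^2$.

*Step 2: The quantity $N=\mathbb E_+[y_0\phi(u_0)]$ is $O(B)$.* Optimality of $t_0$ gives $M(t_0,z)\le2ct_0^2$. For $y_0<0$ we have $|y_0|\phi(u_0)\le\phi(z)$. Hence
$$N\le2ct_0^2+\phi(z). \tag{10}$$

At $z_1$, consider the deviation $\tilde t=(1+2/z)t_0$, which lies in $[t_0,t_1]$ for large $z$. If $y_0\ge z/2$, then $\theta\tilde t-z_1\ge u_0$.

If $y_0<z/2$, Mills' inequality gives $\Phi(u_0)\le2\phi(u_0)/z$. This is at most $2\phi(z)$ when $y_0\le(\log z)/z$, and at most $2y_0\phi(u_0)/\log z$ otherwise. Thus
$$\mathrm{Pass}(\tilde t,z_1)\ge\mathrm{Pass}(t_0,z)-2\phi(z)-2N/\log z .$$

By (7), $\mathrm{Pass}(t_1,z_1)-\mathrm{Pass}(t_0,z)\le G+\alpha\le O(B)$. Optimality of $t_1$ against $\tilde t$ now yields
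$$\big(e-(1+2/z)^2\big)\,ct_0^2\le O(B)+2N/\log z .$$
Combined with (10), this gives $N=O(B)$.

*Step 3: Rescaled imitation.* Fix $\varepsilon>0$, and fix $m\ge1$ with $(1+2\varepsilon)\Phi(m)>1$. Let $\sigma_i=t_i/(z_i+m)$. For large $z$ we have $\sigma_0<\sigma_1$, and $\sigma_i(x+m)\in[t_0,t_1]$ for all $x\in[z_0,z_1]$. Define
$$f(x)=\frac{U(\sigma_1(x+m),x)-U(\sigma_0(x+m),x)}{(x+m)^2}.$$
Optimality gives $f(z_0)\le0\le f(z_1)$, so $f'(x)\ge0$ at some $x\in[z_0,z_1]$. Fix this $x$ and put
$$w_i=\theta\sigma_i(x+m)-x,\qquad K(w)=2\Phi(w)+(m-w)\phi(w).$$
The cost term in $f$ is constant, and $\partial_xw_i=(w_i-m)/(x+m)$. Therefore
$$f'(x)=-\mathbb E[K(w_1)-K(w_0)]/(x+m)^3 .$$

The function $K$ is bounded, and $K'(w)=(1+w(w-m))\phi(w)$. So $K$ is positive and increasing on $(-\infty,0]$ and on $[m,\infty)$. For $\theta<0$, both $w_i\le-z$. It follows that
$$\mathbb E_+[K(w_1)-K(w_0)]\le\mathbb E_-[K(w_0)-K(w_1)]\le K(-z)=(1+o(1))B. \tag{11}$$

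*Step 4: A pointwise comparison.* We claim that for $\theta\ge0$ and large $z$,
$$\Phi(u_1)-\Phi(u_0)\le(\tfrac12+\varepsilon)\,[K(w_1)-K(w_0)]+\frac{C_\varepsilon}{z}\,y_0\phi(u_0), \tag{12}$$
where $C_\varepsilon$ depends only on $\varepsilon$ and $m$.

Note that $w_0\le w_1$ and $u_i-m=(w_i-m)(z_i+m)/(x+m)$. So $u_0$ lies between $w_0$ and $m$, and $u_1\le w_1$ whenever $w_1\le m$.

Let $\Psi=\Phi$ on $(-\infty,m]$ and $\Psi=1$ on $(m,\infty)$. Put $\Gamma=(\frac12+\varepsilon)K-\Psi$. This function tends to $0$ at $-\infty$ and increases on $(-\infty,-1]$. It is at least $2\varepsilon\Phi(-1)$ on $[-1,m]$, and at least $(1+2\varepsilon)\Phi(m)-1>0$ beyond $m$. Hence there is a constant $H\ge1$ such that $\Gamma(w')\ge\Gamma(w)$ whenever $w<-H$ and $w'\ge w$. There are three cases.

- If $w_0<-H$, then $\Phi(u_1)-\Phi(u_0)\le\Psi(w_1)-\Psi(w_0)\le(\frac12+\varepsilon)[K(w_1)-K(w_0)]$.
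- If $-H\le w_0\le m$, then $u_0\in[-H,m]$. So $y_0\phi(u_0)/z$ is bounded below by a positive constant. The other terms in (12) are bounded, so a large $C_\varepsilon$ suffices.
- If $w_0>m$, then $K(w_1)\ge K(w_0)$ and $u_0\ge1$. The left side of (12) is at most $\Phi(-u_0)\le\phi(u_0)\le y_0\phi(u_0)/z$.

This proves (12). Taking expectations and using (11) and Step 2,
$$G\le(\tfrac12+\varepsilon)(1+o(1))B+C_\varepsilon\,O(B)/z .$$
Let $z\to\infty$ and then $\varepsilon\to0$. $\square$

**Proof of Theorem 4.3(c) and the lower bound in (b).** Fix $\alpha=\Phi(-z)$ and $p\in(\alpha,1)$. Define
$$V(x,c)=\max_{t\ge0}\{p\,\Phi(t-x)-ct^2\}.$$
Maximizers are positive, because the derivative at $t=0$ is positive. So $V(z,\cdot)$ decreases strictly and continuously from $p$ to $p\alpha$. Choose $c^*$ with $V(z,c^*)=\alpha$. Suppose that, for some $\beta\in(0,1)$, every maximizer $t$ at $(z,c^*)$ satisfies
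$$p\,\phi(t-z)<\phi(z),\qquad\Phi(t-z)>\beta. \tag{13}$$

The first inequality gives $V(z_1,c^*)>\Phi(-z_1)$ for $z_1$ slightly above $z$. For $c$ slightly above $c^*$, we then have
$$V(z,c)<\Phi(-z),\qquad V(z_1,c)>\Phi(-z_1). \tag{14}$$
Limits of maximizers are maximizers. So if both perturbations are small, every maximizer at $(z_1,c)$ has $\Phi(t-z_1)>\beta$.

Take $\pi=p\,\delta_1+(1-p)\,\delta_{-\Lambda}$, $c_0=0$ and $t\in[\Lambda^{-2},c^{-1/2}]$, and let $\Lambda\to\infty$. At a fixed critical value $x$:

- the utility of $t=\Lambda^{-2}$ tends to $\Phi(-x)>0$, so the agent participates;
- along any sequence of choices tending to $0$, the limiting utility is at most $\Phi(-x)$;
- along any sequence of choices tending to $t>0$, the utility tends to $p\,\Phi(t-x)-ct^2$.

By (14), best responses at $z$ tend to $0$ and earn $\alpha+o(1)$. Hence $\mathrm{TP}\to p\alpha$ and $\mathrm{FP}\to(1-p)\alpha$ there. At $z_1$, every limit point of best responses is a maximizer for $V(z_1,c)$. Hence $\liminf\mathrm{TP}>p\beta$ and $\mathrm{FP}\to0$ there. In particular,
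$$\mathrm{Gain}(\alpha)\ge p(\beta-\alpha).$$

It remains to verify (13) for any fixed $\beta<1$. Write $u=t-z$ for a maximizer $t$. The first-order condition $p\phi(u)=2c^*t$ gives
$$\Phi(u)-\tfrac12t\phi(u)=\alpha/p. \tag{15}$$

For (c), fix $\alpha$ and let $p\downarrow\alpha$. Then $\Phi(u)\ge\alpha/p\to1$, so $u\to\infty$ and (13) holds. Taking $\beta\ge1-\varepsilon$ proves (c).

For (b), let $z\to\infty$ with $p=(1-\varepsilon)z\phi(z)/2$. For large $z$ we have $z^{-2}\le\alpha/p<1$. By (15), $u\ge-z/2$, and so $t\ge z/2$. Using (15) again, $\Phi(u)/\phi(u)\ge z/4$, which forces $u\to\infty$.

Thus $t\ge z$ eventually, and (15) gives $\phi(u)\le2/z$. Hence $p\phi(u)\le(1-\varepsilon)\phi(z)$, and (13) holds. Letting $\beta\to1$ and $\varepsilon\to0$ yields $\mathrm{Gain}(\alpha)\ge(1-o(1))z\phi(z)/2$. $\square$

**Remark (Theorem 4.2 needs equipoise).** In the construction for (c), take $\alpha$ and $p$ small, $\beta>\frac12$, $v=\operatorname{sign}\theta$, and $\Lambda$ large. Any critical value $x$ that is at least as good for the principal as $z_1$ has $\mathrm{TP}-\mathrm{FP}\ge p/2$. Since $\mathrm{TP}\le p$, the agent's utility there is at most $3p/2$. Comparison with the token trial gives $\Phi(-x)\le2p$.

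Also $\mathrm{TP}\ge p/2$ gives $t\ge x$. So $p\phi(t)>(1-p)\phi(\Lambda t)$ for large $\Lambda$, which means $z_e\le0$. As $p\to0$, the optimal critical value exceeds $\max\{0,z_e\}$ by an arbitrarily large amount.

**Proof of Theorem 4.4.** Let $z=\Phi^{-1}(1-\alpha/2)>0$. The probability of reward is twice the one-sided pass probability under the symmetrized belief. It therefore suffices to treat a one-sided agent with a symmetric belief $\pi\ne\delta_0$ and doubled revenue. Theorem 4.1 covers $z\ge1$, so it remains to cover $z\in(0,1]$. Since $M\ge0$, only escalations need attention.

Define a measure $\nu$ on $[0,\infty)$ by $\int h\,d\nu=\mathbb E[h(|y|)\phi(u)]$. Its total mass is $g=-\mathrm{Pass}_z$. With $\tau=\tanh(zx)$, symmetry gives
$$M=\int x\tau\,d\nu,\qquad A=\int x(x-z\tau)\,d\nu,\qquad D=\int(x\tau+x^3\tau-zx^2)\,d\nu .$$
For $z\le1$, both $x\tau$ and $x(x-z\tau)$ are non-negative and increasing in $x$. Chebyshev's association inequality gives
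$$0\le MA/g\le\int x^2\tau(x-z\tau)\,d\nu .$$
Consequently
$$D-MA/g\ \ge\ \int x\big(\tau-zx(1-\tau^2)\big)\,d\nu\ >\ 0,$$
because $\sinh(2zx)>2zx$ for $x>0$.

In particular $D>0$, so (J) is impossible. If (Dr) holds with $a>0$, then $Ab\ge Da>aMA/g$. This forces $A>0$ and $aM-bg<0$. Lemma 3.2 with $L=\mathrm{Pass}$ completes the proof. $\square$
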